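# Lower Bounds for Swendsen-Wang Bounding Chains

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** A bounding chain for Swendsen-Wang keeps a set of edges known to be present and a set of undecided edges, and finishes when nothing is undecided. Huber gave such a chain that is fast at high temperature. We prove lower bounds for every bounding chain of this edge-set form, whatever coupling it uses. Fix the number of colors $Q\ge2$, and let $p$ be the edge parameter. On a random $n$-vertex regular graph of sufficiently large constant degree $\Delta$, every such chain needs $e^{\Omega(n)}$ expected steps for $C_1/\Delta\le p\le 1-C_2/\sqrt n$. This includes $Q=2$, where Swendsen-Wang mixes in polynomial time. When $p\ge1/2$ and $\mu=(1-p)n$ exceeds a large constant, the best bounding chain on the worst $n$-vertex graph takes $\exp(\min\{n,\mu^2\})$ steps, up to polylogarithmic factors in the exponent. On the complete graph, superpolynomial time is needed for $C/n\le p=o(1/\ln n)$, and polynomial time suffices for $p\ge \ln\ln n/\ln n$.

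## 1. INTRODUCTION

Coupling from the past [19] turns a Markov chain into an exact sampler, provided that one can tell when all starting states have been driven together. For chains that are not monotone, a standard test is a *bounding chain* [13, 14]. This is a process that keeps a simple set containing every state the original chain could occupy.

Huber [15] built a bounding chain for the Swendsen-Wang chain [20]. On graphs of maximum degree $\Delta$ it finishes in logarithmically many steps when the edge parameter $p$ is at most $1/(3\Delta)$. He also gave complete coupling bounds for $p$ very near 1 and for the complete graph. Swendsen-Wang is now known to mix rapidly well outside these ranges, so one might hope that a better coupling would carry the bounding chain along with it.

We show that in general it cannot. Our lower bounds apply to every bounding chain that, like Huber's, confines the state between two edge sets after each step. The coupling may be adaptive and may use unlimited computation. We also construct bounding chains which show that the lower bounds are close to the truth.

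The obstruction is easy to describe. An edge can be declared present only if its ends get the same color in every bounded state. When the undecided edges form an expander, they can be arranged into connected clusters in a great many ways. A large set of new edges would tie most clusters of a random arrangement together, and that is incompatible with coloring the clusters independently. So knowledge is gained slowly, while edge deletion keeps destroying it.

## 2. SWENDSEN-WANG

Let $G$ be a simple graph with edge set $E$. Fix an integer $Q\ge2$, let $0<p<1$, and write $\varepsilon=1-p$. The random cluster measure $\pi$ gives $A\subseteq E$ weight proportional to $p^{|A|}\varepsilon^{|E\setminus A|}Q^{\kappa(A)}$, where $\kappa(A)$ counts components. It is stationary for the following move.

**Swendsen-Wang Step:** $(A)$

1. **Color** the components of $A$ independently and uniformly with $Q$ colors, and call the coloring $\sigma$
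2. **Form** $\omega\subseteq E$ by dropping each edge independently with probability $\varepsilon$
3. **Return** the set $A'$ of edges of $\omega$ whose ends agree under $\sigma$

For $Q=2$, Guo and Jerrum [12] proved polynomial mixing on every graph. On the complete graph with $np$ a large constant, the mixing time is $O(\ln n)$ for every $Q$ [9, 17]. Exponentially slow mixing is known for $Q\ge3$ at or near first order transitions [3, 4, 10]. Slow mixing forces bounding chains to be slow, and these are the only earlier superpolynomial lower bounds we know for arbitrary Swendsen-Wang bounding chains. They say nothing where mixing is fast.

The results closest in spirit concern other chains. Kumar and Ramesh [16] showed that Markovian couplings can be exponentially slow for a rapidly mixing chain on matchings. Ding, Liu, Yin, and Zhou [5] found the limit of a class of bounding chains for proper colorings. Péron and Budzynski [18] report experiments in which a single-site bounding chain fails to detect coalescence in spin glasses.

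The table compares our results with [15]. Here $n$ and $m$ count vertices and edges, and $\Delta$ is a large constant.

| Graphs | Range in [15] | Polynomial bounding chain given here | Every bounding chain is superpolynomial |
|---|---|---|---|
| Random $\Delta$-regular | $p=O(1/\Delta)$ | $\varepsilon\le c/\sqrt{n\ln^3n}$ | $C_1/\Delta\le p\le1-C_2/\sqrt n$ |
| Worst case | $\varepsilon\le 1/(mQ)$ | $\varepsilon\le1/(4Qn)$ | $\sqrt{\ln n}/n\ll\varepsilon\le 1/2$ |
| Complete | $p>2Q\ln(3Qn)/n$ | $p\ge\ln\ln n/\ln n$ | $C/n\le p\ll1/\ln n$ |

Huber states his last two ranges for complete coupling itself. Our bounds concern its detection, so there is no conflict in the last row.

Below, $c,C,c',C'$ are positive constants that may change between statements. They depend only on $Q$ and, when a degree $\Delta$ has been fixed, on $\Delta$.

## 3. BOUNDING CHAINS

A pair $(Y,Z)$ of disjoint edge sets *bounds* $A$ if $Y\subseteq A\subseteq Y\cup Z$.

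**Definition.** *A bounding chain is a random sequence $(Y_t,Z_t)$, started at $(\varnothing,E)$, with the following property. Given any history up to time $t$ and any $A$ bounded by $(Y_t,Z_t)$, the conditional law of $(Y_{t+1},Z_{t+1})$ can be coupled with a Swendsen-Wang step $A\to A'$ so that $(Y_{t+1},Z_{t+1})$ bounds $A'$.*

Let $\tau$ be the first time that $Z_t=\varnothing$, and let $\tau^*(G,p)$ be the infimum of $E[\tau]$ over all bounding chains. The definition covers the chains of [15] for general graphs and for trees. It also covers the tightest step-by-step edge bounds for any complete coupling. It does not cover methods that carry other constraints between steps, such as lists of colors.

By gluing, we may include $\sigma$ and $\omega$ in each coupling. Start $X_0$ from $\pi$ and use the coupling for $A=X_t$ at every step. This gives a stationary Swendsen-Wang chain $X_t$ that is always bounded by $(Y_t,Z_t)$. "The past" will include this chain and any auxiliary randomness used so far. Conditioning on that extra information does not change the law of $(Y_{t+1},Z_{t+1})$.

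The next lemma makes the obstruction precise. Call $I\subseteq\{1,\dots,N\}$ *balanced* if both $I$ and its complement $I^c$ have at least $N/(2Q)$ elements.

**Lemma 3.1.** *Condition on the past, and let $\mathcal F$ be a family of edge sets. Let $A$ be a random state bounded by $(Y_t,Z_t)$, in which fixed vertices $a_1,\dots,a_N$, called anchors, lie in distinct components. Suppose that for each $y\in\mathcal F$ the following event has probability at least $1/4$: for every balanced $I$, the set $A\cup y$ connects an anchor indexed by $I$ to one indexed by $I^c$. Then*
$$P(Y_{t+1}\in\mathcal F)\le 8e^{-N/(2Q^2)}.$$

*Proof.* Draw $A$, and then use the coupling for $A$. The law of $Y_{t+1}$ is the same for every $A$, so the two are independent. The coloring $\sigma$ is constant on components of $A\cup Y_{t+1}$. Hence, with probability at least $P(Y_{t+1}\in\mathcal F)/4$, the set of anchors of color 1 is not balanced. The anchor colors are independent and uniform, so Hoeffding's inequality bounds this probability by $2e^{-N/(2Q^2)}$. ∎

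Our anchors always come from a path on at least $n/4$ vertices. For $N\le n/4$, take $N$ consecutive disjoint *segments* of $\lfloor n/(4N)\rfloor$ vertices each, with one anchor in each segment. Write $\Gamma$ for the vertices of all the segments, and $\Gamma_I$ for those of the segments indexed by $I$. If $I$ is balanced, then $|\Gamma_I|\ge n/(16Q)$.

We use four known facts.

**(F1)** The measure $\pi$ stochastically dominates independent percolation with parameter $\hat p=p/(p+Q\varepsilon)$ [11]. Note that $\hat p\ge\max\{p/Q,\,1-Q\varepsilon\}$.

**(F2)** Attach independent variables to the edges of a graph, and to each vertex an event determined by its incident edges. If $\nu$ counts the events that occur, then $E[e^{\nu}]\le e^{4E[\nu]}$ and $E[e^{-\nu}]\le e^{-E[\nu]/3}$. This follows from Finner's inequality [6], which gives $E\prod_vf_v\le\prod_v(Ef_v^2)^{1/2}$ for nonnegative functions $f_v$ of the edges at $v$.

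**(F3)** If any two disjoint sets of $a$ vertices in an $s$-vertex graph are joined by an edge, then the graph has a path on at least $s-2a$ vertices [1].

**(F4)** Take a finite Markov chain that is absorbed with probability 1. Begin with the absorbing states. From each other state in turn, run the chain until it meets what has been built, and add the loop erasure of its path. The law of the resulting forest does not depend on the order of the starting states [21].

We also need a simple *pairing observation*. If $3j$ vertices of a set $D$ are each connected to another vertex of $D$, then $D$ contains $j$ disjoint connected pairs. Indeed, a component with $x\ge2$ vertices of $D$ supplies $\lfloor x/2\rfloor\ge x/3$ pairs.

## 4. BOUNDING CHAIN RUNNING TIME

Brute force takes about $Q^n$ steps. Our main theorem says that, on most regular graphs of large degree and at most temperatures, a bounding chain can improve only the base of the exponential.

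**Theorem 4.1.** *For each $Q\ge2$ there are $C_1$ and $\Delta_0$ with the following property. For each fixed $\Delta\ge\Delta_0$ there are $c,C_2>0$ such that, with probability tending to 1, a uniformly random $\Delta$-regular graph $H$ on $n$ vertices satisfies*
$$\tau^*(H,p)\ge e^{cn}\qquad\text{for all}\quad \frac{C_1}{\Delta}\le p\le1-\frac{C_2}{\sqrt n}.$$

We treat $p\ge\Delta^{-1/10}$ and $p\le\Delta^{-1/10}$ separately. Both cases are proved in a more general form for later use.

### 4.1. Low Temperatures

Write $e(S)$ for the number of edges of $H$ inside $S$. Call a $\Delta$-regular graph $H$ on a set $V$ of $n$ vertices *typical* if

(i) apart from one eigenvalue $\Delta$, all its adjacency eigenvalues have absolute value at most $3\sqrt\Delta$, and

(ii) $e(S)\le 5|S|/4$ whenever $|S|\le n\Delta^{-6}$.

**Proposition 4.2.** *Fix $\Delta$ sufficiently large in terms of $Q$. There are $c,C_2>0$ such that the following holds. Let $G$ be obtained from a typical $H$ by replacing each edge with a path of $\ell$ edges. Assume either that $\ell=1$ and $p\ge\Delta^{-1/10}$, or that $\ell\varepsilon\le1/(2Q)$. If $\ell\varepsilon\ge C_2/\sqrt n$, then $\tau^*(G,p)\ge e^{cn}$.*

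The proof shows that the known region gains $O(1)$ vertices per step. Once it has a small linear size, it loses on the order of $(\ell\varepsilon)^2n$ per step.

*Proof.* Set
$$\zeta=\ell\varepsilon,\quad k=n\Delta^{-6},\quad T=\lceil10^4/\zeta^2\rceil,\quad \gamma=\frac1{32Q},\quad\eta=\frac{\gamma^2}{2000}.$$
We choose $C_2$ last. Since $\zeta\le1$, we have $n\ge C_2^2$, so $n$ is large.

For an edge set $A$ of $G$, let $\bar A$ consist of the edges of $H$ whose whole path lies in $A$. Vertices of $V$ are connected in $A$ exactly when they are connected in $\bar A$. Let $W_t$ be the set of vertices touched by $\bar Y_t$.

Divide time into epochs of $T$ steps, and number the times of one epoch $0,\dots,T$. We show that
$$P\big(|W_0|\le k/10,\text{ and either }|W_T|>k/10\text{ or some }Z_t=\varnothing\big)\le e^{-c'n}.\tag{1}$$
The first epoch starts with $W_0=\varnothing$, so a union bound over epochs then proves the proposition.

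**Step 1: independent edges.** We construct edge sets $\xi_0,\dots,\xi_T$ of $H$, with $\xi_t$ known at time $t$, such that:

(a) The indicator processes of different edges are independent and identically distributed. The probability $\alpha_t=P(e\in\xi_t)$ satisfies $\alpha_t\ge\Delta^{-1/10}/Q$ and $1-\alpha_t\le Q\zeta$.

(b) We have $\xi_0\subseteq\bar X_0$. An edge of $\xi_{t+1}$ whose ends are connected in $X_t$ belongs to $\bar X_{t+1}$.

By (F1), choose a $\hat p$-percolation inside $X_0$. If $\ell=1$, take this as $\xi_0$, and take $\xi_t$ to be the set $\omega$ used in step $t$.

If $\ell>1$, give each path one *mark* for each of its edges missing from that percolation. In each step, every mark survives independently with probability $1-1/Q$, and each dropped edge adds a new mark to its path. Let $\xi_t$ consist of the unmarked paths. The expected number of marks on a path never exceeds $Q\zeta$, which gives (a).

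To get (b), we couple the marks with $X_t$ so that a path with $g$ missing edges has at least $g-1$ marks. Read such a path from one end. Each of its first $g-1$ gaps is followed by a piece that is a whole component of $X_t$. These gaps are therefore bichromatic with probability $1-1/Q$, independently of one another over all paths, and independently of $\omega$. Use these events as the survival events of $g-1$ of the marks, and use fresh coins for the other marks.

This preserves the required inequality. If a path ends up unmarked and its ends have the same color, then its last gap is monochromatic as well, so the whole path is in $X_{t+1}$. This proves (b).

**Step 2: expansion.** By the Chernoff bound and the Lovász local lemma, partition $V$ into $V_1,V_2,V_3$ so that each vertex has $(1\pm\eta/20)\Delta/3$ neighbors in each part. Then $|V_i|=(1\pm\eta/20)n/3$. Call a vertex *defective* at time $t$ if its $\xi_t$-degree into some part lies outside $(1\pm\eta/10)\alpha_t\Delta/3$.

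This event has probability at most $\zeta^2e^{-\sqrt\Delta}$. For $\zeta\ge\Delta^{-3}$, this follows from the Chernoff bound. For smaller $\zeta$, a defect requires $\eta\Delta/60$ missing edges, which has probability at most $(Q\zeta\Delta)^{\eta\Delta/60}\le\zeta^{\eta\Delta/120}$.

Write $\mathbf A$ for adjacency matrices, and put $\mathbf M_t=\mathbf A_{\xi_t}-\alpha_t\mathbf A_H$. Call the epoch *regular up to $t$* if at most $k/(10^4\Delta)$ vertices have been defective so far, and
$$|\mathbf 1_S^{\top}\mathbf M_s\mathbf 1_{S'}|\le2n\sqrt\Delta\qquad\text{for all }S,S'\subseteq V\text{ and }s\le t.\tag{2}$$
By Hoeffding's inequality, (2) fails at a given time with probability at most $2\cdot4^ne^{-4n}$. The expected number of vertices that are ever defective in the epoch is at most $2\cdot10^4ne^{-\sqrt\Delta}$. By (F2) and $T\le n$, the whole epoch is regular except with probability $e^{-\Omega(n)}$.

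Assume regularity up to $t$. We bound the quadratic form of $\xi_t$ by separating small and large entries, in the spirit of [8]. Write a unit vector $f\perp\mathbf 1$ as $f_1+f_2$, where $f_2$ holds the entries exceeding $\Delta^{1/6}/\sqrt n$ in absolute value. By (2), $|f_1^\top\mathbf M_tf_1|\le8\Delta^{5/6}$. Since $\|f_2\|_1\le\sqrt n\,\Delta^{-1/6}$, property (i) bounds the remaining terms of $f^\top\mathbf M_tf$ by
$$2|f_2|^\top\mathbf A_H|f|\le2\Delta^{5/6}+6\sqrt\Delta.$$
Using (i) once more gives $|f^\top\mathbf A_{\xi_t}f|\le19\Delta^{5/6}$.

Call $S\subseteq V$ *closed* if no vertex outside $S$ has three $H$-neighbors in $S$. Suppose $S$ is closed and contains all vertices defective at time $t$. Let $D$ be either $V\setminus S$ or $V\setminus(S\cup V_i)$. Then the $\xi_t$-degrees inside $D$ lie in $[(1-\eta/2)d,d]$ for some $d\ge\alpha_t\Delta/2$.

Let $\mathbf P$ be the symmetric stochastic matrix on $D$ that puts weight $1/d$ on each edge of $\xi_t$ and the remaining weight on the diagonal. If $\Pi$ is the projection onto constant vectors, then
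$$\|\mathbf P-\Pi\|\le19\Delta^{5/6}/d+\eta/2\le\eta.\tag{3}$$
In particular, $\xi_t$ is connected on $D$.

Let $\mathrm{cl}(S)$ be the smallest closed superset of $S$, and let $S^+$ be $S$ together with its neighbors. As in bootstrap percolation, we control closures by a potential,
$$\phi(S)=3|S|-e(S).$$
By (ii), $\phi(S)\ge7|S|/4$ when $|S|\le k$. Suppose that $|S|\le k$, that $\phi(S)+3j\le k$, and that $S'$ is formed by adding $j$ vertices to $S$ and closing. Then
$$7|S'|/4\le\phi(S')\le\phi(S)+3j.\tag{4}$$
To see this, add the vertices one at a time. Closing never raises $\phi$, so $\phi$ stays at most $k$, and the size can never pass $4k/7$.

Let $B_t$ be the closure of the set of vertices that have been defective up to time $t$. By (4), $|B_t^+|\le k/1000$. The sets $B_t$ increase, and $\xi_t$ is connected on $V\setminus B_t$. Induction using (b) therefore gives:

(c) Every edge of $\xi_t$ with both ends outside $B_t$ lies in $\bar X_t$.

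**Step 3: gains are small.** Condition on a past that is regular up to $t$. Let $S\supseteq W_t\cup B_t^+$ be closed, with $|S|\le k$, and put $R=W_{t+1}\setminus S$. We claim that for a constant $\theta>0$,
$$E[e^{\theta|R|}]\le2.\tag{5}$$

Write $D_i=V\setminus(S\cup V_i)$. Let $K$ be a component of the induced graph $\bar X_t[S]$ that is not contained in $B_t$. By (c), it contains a component $K'$ of $\xi_t[S\setminus B_t]$. By (ii), some $w\in K'$ has at most two neighbors in $K'$. It also has at most two in $B_t$, so at most four of its $\xi_t$-edges stay in $S$.

For each $i$, we can thus fix two $\xi_t$-edges from $w$ to $D_i$. For $a\in\{1,2\}$, let $A^{i,a}$ consist of $\bar X_t[S]$ and the $a$th of these edges for every such $K$.

Each $v\in R$ has an edge $vu$ in $\bar Y_{t+1}$. If $u\notin S$, then some $D_i$ contains both $u$ and $v$. If $u\in S$, then $u\notin B_t$, since $v\notin B_t^+$. In that case choose $i$ with $v\in D_i$. One of the two edges fixed for the component of $u$ ends in $D_i\setminus\{v\}$.

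In both cases, some $A^{i,a}\cup\bar Y_{t+1}$ connects $v\in D_i$ to another vertex of $D_i$. So if $|R|\ge18j$, then for one of the six choices of $(i,a)$ it connects $j$ disjoint pairs in $D_i$.

Fix $(i,a)$ and write $D=D_i$, so that $|D|\ge n/2$. Let $\mathcal F$ be the family of $y$ for which $A^{i,a}\cup\bar y$ connects $j$ disjoint pairs in $D$. Take $1000/\gamma^2\le j\le\eta n/64$, and set
$$N=\lfloor\gamma^2j/1000\rfloor,\qquad\rho=\sqrt{2j/(\eta|D|)}\le1/4.$$

We now build the random state for Lemma 3.1. By (i) and (2), $\xi_t$ joins any two disjoint sets of $\lceil n/100\rceil$ vertices. By (F3) it has a path on at least $n/4$ vertices in $V_i\setminus S$. Take $N$ segments of this path.

Consider a walk on $D$ that moves by $\mathbf P$ with probability $1-\rho$. With probability $\rho$ it instead picks a uniform $\xi_t$-edge at its position. If that edge leads to $\Gamma$, the walk crosses it and is absorbed. Otherwise it is absorbed at an extra state $\dagger$.

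Draw the forest of (F4) for this walk, and discard its edges to $\dagger$. Let $A$ consist of $Y_t$ and the paths in $G$ that correspond to $A^{i,a}$, the segments, and the forest. By (c), $Y_t\subseteq A\subseteq X_t$. The anchors lie in distinct components, because $\bar Y_t\subseteq\bar X_t[S]$ and each component of $\bar X_t[S]$ is attached by at most one edge.

Fix $y\in\mathcal F$, and let $J$ be the $2j$ vertices of its pairs. The law of $A$ does not depend on $y$. By (F4), however, we may generate it by starting with independent walks from $J$. A walk that meets no other one in $D$ is then joined in the forest to its own absorption point.

First we bound the number of meetings. The expected visit counts form the matrix $\mathbf U=\sum_{s\ge0}(1-\rho)^s\mathbf P^s$. Walks from $x\ne x'$ meet in $D$ with probability at most $\mathbf U^2(x,x')$. By (3), $\mathbf U^2\preceq\rho^{-2}\Pi+(1+3\eta)\mathrm{Id}$, and its diagonal entries are at least 1. Hence
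$$\sum_{x\ne x'\in J}\mathbf U^2(x,x')\le\frac{|J|^2}{\rho^2|D|}+3\eta|J|=8\eta j.$$
With probability at least $1/2$, at most $16\eta j=\gamma^2j/125$ of the walks meet another.

Next we see where the walks end. Fix a balanced $I$, and let $h(x)$ be the probability that the walk from $x$ ends in $\Gamma_I$. Each vertex of $\Gamma_I$ has at least half as many $\xi_t$-edges into $D$ as any vertex of $D$ has in total. Since $\mathbf P$ preserves the uniform distribution, the mean of $h$ on $D$ is at least $|\Gamma_I|/(2n)\ge\gamma$.

Put $s=\lfloor1/(2\rho)\rfloor\ge2$. Then $h\ge(1-\rho)^s\mathbf P^sh\ge\frac12\mathbf P^sh$, and
$$\|\mathbf P^sh-\Pi h\|_2^2\le\eta^{2s}|D|\le8(s+1)^2\eta^{2s-1}j\le\eta j.$$
So $h\ge\gamma/4$ at all but $4\eta j/\gamma^2=j/500$ vertices. The same holds for $I^c$.

Call a pair *split* if one of its walks ends in $\Gamma_I$ and the other in $\Gamma_{I^c}$. Pairs are split independently, and at least $j/2$ of them are split with probability at least $\gamma^2/16$. The chance that fewer than $\gamma^2j/64$ are split is therefore at most $e^{-\gamma^2j/256}$. Summed over all $I$, this is below $1/4$.

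Thus, with probability at least $1/4$, every balanced $I$ has a split pair in which neither walk meets any other. Lemma 3.1 now gives $P(|R|\ge18j)\le48e^{-N/(2Q^2)}$. Since $|R|\le n$, it follows that $P(|R|\ge x)\le C'e^{-c'x}$ for all $x$. This proves (5).

**Step 4: losses are large.** Suppose $|W_0|\le k/10$, and put $S_0=\mathrm{cl}(W_0\cup B_0^+)$. Given $S_t$, call a vertex of $S_t\setminus B_t^+$ *exposed* if it has at most two neighbors in $S_t$. Let $L_t$ consist of the exposed vertices for which the path to each such neighbor contains an edge dropped in the next step. Define
$$R_t=W_{t+1}\setminus S_t,\qquad S_{t+1}=\mathrm{cl}\big((S_t\setminus L_t)\cup R_t^+\cup B_{t+1}^+\big).$$
A vertex of $L_t\cap W_{t+1}$ must have a neighbor in $R_t$. So $W_{t+1}\subseteq S_{t+1}$.

Stop the construction if regularity fails or if $\sum|R_t|$ exceeds $k/(600(\Delta+1))$. Removing $L_t$ removes at most $2|L_t|$ internal edges. So, until we stop, induction with (4) gives
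$$\phi(S_{t+1})\le\phi(S_t)-|L_t|+3(\Delta+1)|R_t|+3|B_{t+1}^+\setminus B_t^+|.\tag{6}$$
Here the last two terms total at most $k/100$ over the epoch, and $\phi(S_0)\le0.31k$. Hence $\phi(S_t)\le k/2$ and $|S_t|\le k$ throughout, as (4) and (5) require. Also $Z_t\neq\varnothing$, because $|W_t|\le k$ while $\bar X_t$ connects $V\setminus B_t$.

By (5), the chance of stopping because of the $R_t$ is at most $2^T\exp(-\theta k/(600(\Delta+1)))$. As $T\le1+10^4n/C_2^2$, this is $e^{-\Omega(n)}$ when $C_2$ is large.

Suppose $\phi(S_t)>k/10$. Then $|S_t|>k/30$, and by (ii) at least a sixth of its vertices have internal degree at most two. So at least $k/300$ vertices are exposed. Each enters $L_t$ with probability at least $(1-p^\ell)^2\ge\zeta^2/4$. By (F2),
$$E[e^{-|L_t|}\mid\text{past}]\le e^{-k\zeta^2/3600}.$$
If we never stop, then (6) forces $\sum|L_t|\le k$. The chance that this happens with $\phi(S_t)>k/10$ throughout is at most $e^{k-Tk\zeta^2/3600}\le e^{-k}$.

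In the remaining case, $\phi(S_t)\le k/10$ at some time. Then $\phi(S_T)\le0.11k$ by (6), so $|W_T|\le k/10$. This proves (1). ∎

### 4.2. Higher Temperatures

For smaller $p$, a small known region falls apart quickly, and a cruder bound on the gains is enough.

**Proposition 4.3.** *There are $c,C>0$, depending only on $Q$, with the following property. Let $G$ have $n$ vertices and maximum degree at most $\Delta$. Suppose that integers $C\le r\le k\le n/100$ satisfy:*

*(H1) For each set of at least $n/(16Q)$ vertices, at most $r$ vertices of $G$ have fewer than $\Delta/(32Q)$ neighbors in it.*

*(H2) If $k/2\le|S|\le2k$, then $\sum_{v\in S}(1-p)^{\deg_S(v)}\ge Cr\ln(en/r)$, where $\deg_S$ counts neighbors in $S$.*

*(H3) $p\Delta r\ge Ck\ln(en/k)$.*

*Then $\tau^*(G,p)\ge e^{ck}$.*

*Proof.* Split the vertices into nearly equal parts $V_1,V_2,V_3$, and put $\gamma=1/(128Q)$. Suppose we are given an edge set $\xi$ and segments in $V_i$. Call $v\notin V_i$ *bad for $I$* if it has no $\xi$-edge into $V_i$, or if less than a fraction $\gamma$ of these edges end in $\Gamma_I$.

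Call $\xi$ *rich* if, for each $i$ and each vertex set $W$ with $|W|\le k$, it has a path on at least $n/4$ vertices of $V_i\setminus W$ with the following property. For every $N\le k$ and every balanced $I$, at most $2r$ vertices are bad for $I$.

We first show that $(p/Q)$-percolation is rich except with probability $e^{-k}$. By (H1), $G$ has at least $n\Delta/(1400Q)$ edges between any two disjoint sets of $\lceil n/30\rceil$ vertices. By (H3), $p\Delta\ge C$. A union bound and (F3) then supply all the paths, except with probability $e^{-n}$.

Choose each path using only the edges inside $V_i$. A vertex outside $V_i$ with at least $\Delta/(32Q)$ neighbors in $\Gamma_I$ is then bad with probability at most $2e^{-p\Delta/(256Q^2)}$, independently of the other such vertices. By (H1) and (H3), the total probability of too many bad vertices is at most
$$3\,(en/k)^k\,2^{k+1}\,(en/r)^r\big(2e^{-p\Delta/(256Q^2)}\big)^r\le e^{-k}/2.$$
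By (F1), at each time $Y_t\cup Z_t$ contains a rich set except with probability $e^{-k}$.

Let $W_t$ be the set of vertices touched by $Y_t$. Condition on a past in which $|W_t|<k$ and $Y_t\cup Z_t$ contains a rich $\xi$. Put $R=W_{t+1}\setminus W_t$.

For each $i$, choose a representative outside $V_i$ in every component of $Y_t$ that has such a vertex. If $|R|\ge9j$, then for some $i$ at least $3j$ vertices of $R$ have a $Y_{t+1}$-edge avoiding $V_i$. In that case $Y_t\cup Y_{t+1}$ connects $j$ disjoint pairs of representatives.

Fix $i$, let $8r\le j\le k$, and take $N=\lfloor\gamma^2j/4\rfloor$ segments of the path for $W=W_t$. Each representative independently picks a uniform $\xi$-edge into $V_i$, if it has one, and keeps it if it ends in $\Gamma$. Let $A$ consist of $Y_t$, the segments, and the kept edges. The anchors lie in distinct components of $A$.

Given $j$ disjoint pairs and a balanced $I$, at least $j/2$ pairs contain no vertex that is bad for $I$ or $I^c$. Each of these pairs attaches to both $\Gamma_I$ and $\Gamma_{I^c}$ with probability at least $\gamma^2$, independently. Since $2^Ne^{-\gamma^2j/2}\le3/4$, Lemma 3.1 applies. With $r'=72r$ it gives
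$$P(|R|\ge x)\le C'e^{-c'x}\qquad(r'\le x\le k),$$
where $c'$ and $C'$ do not depend on $C$. Note that $r'<k$ by (H2).

Enlarge $W_t$ to a set $S_0$ of size $w=\max\{|W_t|,\lceil k/2\rceil\}$. Consider all sets $S$ obtained by adding at most $r'$ vertices to $S_0$. By (H2) and (F2), every such $S$ has at least $2r'$ isolated vertices in $\omega[S]$, except with probability
$$(en/r')^{r'}\exp\big(2r'-\tfrac C3r\ln(en/r)\big)\le e^{-r'}.$$
If this holds and $|R|\le r'$, then $|W_{t+1}|\le w-r'$, because $Y_{t+1}\subseteq\omega[S_0\cup R]$. In every case, $|W_{t+1}|\le w+|R|$.

Put $\theta=\min\{c',1\}/2$ and $\Psi_t=\exp(\theta\min\{|W_t|,k\})$. For large $C$,
$$E[\Psi_{t+1}\mid\text{past}]\le e^{\theta w}\Big(e^{-\theta r'}+e^{(\theta-1)r'}+\sum_{x>r'}C'e^{(\theta-c')x}\Big)\le e^{\theta w}\le\Psi_t+e^{\theta\lceil k/2\rceil}.$$
Stop when $|W_t|\ge k$ or $Y_t\cup Z_t$ contains no rich set. Before that time, $Z_t\ne\varnothing$. Markov's inequality for the stopped process gives
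$$P(\tau\le t)\le(t+1)\big(e^{-k}+e^{-\theta\lfloor k/2\rfloor}\big),$$
and the proposition follows. ∎

### 4.3. Proof of Theorem 4.1

Property (i) holds with probability tending to 1 by Friedman's theorem [7]. In the configuration model, the expected number of sets of $s\le n/20$ vertices that span at least $as$ edges is at most
$$\Big[\frac{en}{s}\Big(\frac{2e\Delta s}{an}\Big)^a\Big]^s.$$
For large $\Delta$, the bracket is at most $1/2$ in two cases:

- $a=5/4$ and $s\le n\Delta^{-6}$;
- $a$ is an integer in $[\ln\Delta,\Delta]$ and $s\le an/(20\Delta)$.

The bracket also tends to 0 for each fixed $s$, and the model is simple with probability bounded away from 0. So with probability tending to 1, $H$ has no such sets. In particular $H$ is typical, and Proposition 4.2 with $\ell=1$ covers $p\ge\Delta^{-1/10}$.

For the remaining $p$, put $x=p\Delta\in[C_1,\Delta^{0.9}]$, $k=\lfloor n/x\rfloor$, and $r=\lceil nx^{-1.1}\rceil$. By (i), every set $S$ satisfies $\sum_v(\deg_S(v)-\Delta|S|/n)^2\le9\Delta|S|$. So the exceptions in (H1) number at most $576Qn/\Delta\le r$.

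The second case above, with $a=\lceil40/p\rceil$, shows that sets of at most $2k$ vertices have average degree at most $82/p$. By Jensen's inequality, the sum in (H2) is at least $e^{-164}k/2$. Both (H2) and (H3) now hold when $C_1$ is large, and Proposition 4.3 completes the proof. ∎

## 5. WORST CASE RUNNING TIME

Theorem 4.2 of [15] assumes $\varepsilon\le1/(mQ)$. The next theorem shows that, for polynomial time bounding chains on bounded degree graphs, this cannot be relaxed by more than a factor $O(\sqrt{\ln n})$.

**Theorem 5.1.** *For each $Q\ge2$ there are $\Delta,c,C$ such that the following holds for $n\ge2$, $p\ge1/2$, and $\mu=\varepsilon n$.*

*(a) If $\mu\ge C$, then some $n$-vertex graph of maximum degree $\Delta$ has $\tau^*\ge\exp(c\min\{n,\mu^2\})$.*

*(b) Every $n$-vertex graph has $\tau^*\le\exp(C\min\{n,(1+\mu^2)\ln^5n\})$. If $\mu\le1/(4Q)$, then $\tau^*\le4Qn+1$.*

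*Proof of (a).* Fix a large even $\Delta$, so that typical graphs of all large orders exist. If $\varepsilon\ge C_2/\sqrt n$, apply Proposition 4.2 with $\ell=1$. Otherwise set
$$n_0=\big\lfloor(\mu/(2C_2\Delta))^2\big\rfloor,\qquad\ell=\big\lceil C_2/(\varepsilon\sqrt{n_0})\big\rceil.$$
Then $\varepsilon\sqrt{n_0}<C_2$, so $C_2/\sqrt{n_0}\le\ell\varepsilon\le2C_2/\sqrt{n_0}\le1/(2Q)$. Subdividing a typical graph of order $n_0$ gives at most $\ell\Delta n_0\le n$ vertices. Add isolated vertices and apply Proposition 4.2. ∎

The upper bounds use the following move, where $S$ is a vertex set that we may choose afresh at each step.

**Linking Step:** $(Y,Z,S)$

1. **Order** the components of $Y$, with those meeting $S$ first
2. **Draw** an independent uniform color for each component, and draw $\omega$
3. **If** all components meeting $S$ drew the same color, merge them into one part; every other component is its own part
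4. **Let** $Y$ be the edges of $\omega$ that lie inside a part, and **let** $Z\leftarrow\omega\setminus Y$

To couple this with a bounded state $A$, give each component of $A$ the color of the first $Y$-component inside it. Every part is then monochromatic, so the step is valid. Taking $S=V$ repeatedly gives $\tau^*\le Q^n$, as in [15].

Call an edge *linked* if its ends are connected in $Y$. A linked edge stays linked unless it is dropped. Taking $S$ to be the ends of an edge links that edge with probability at least $p/Q$. Once all edges are linked, the next step has $Z=\varnothing$.

*Proof of (b).* If $\mu\le1/(4Q)$, we apply Huber's drift argument to a spanning forest. Always try to link one of its unlinked edges. Their number then has drift at most $\mu-p/Q\le-1/(4Q)$, which gives the bound $4Qn+1$.

For the general bound we may assume that $n$ is large. The idea is that a single dropped edge on a cycle does no harm. Put
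$$s=\lceil64Q\ln n\rceil,\qquad g=\min\{n,\lfloor n/(s\mu)^2\rfloor\}.$$
Repeatedly contract a cycle of length between 2 and $g$, discarding loops, until none remains. Call the resulting graph $G'$. List the contracted edges, cycle by cycle, as $F$. Then $|F|\le2n$.

*Phase 1.* Round $j$ starts with the first $j-1$ edges of $F$ linked, and aims to have the first $j$ linked. Call a cycle *complete* if all its edges are among the first $j-1$. The first drop of the round on each complete cycle is *harmless*, with ties broken arbitrarily. Every other drop among the first $j$ edges is *serious*.

Keep a queue, which initially holds edge $j$, and add an edge to it at each serious drop of that edge. At each step try to link the edge at the head of the queue, and remove it on success. When the queue is empty, the first $j$ edges are all linked, with at most one exception on each complete cycle. By induction along the list of cycles, the exceptions are linked too.

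Let $\nu$ count the serious drops in $s$ steps. The number $b_i$ of drops on the $i$th complete cycle is binomial with mean $x_i\le s\varepsilon g\le1$, and $\sum x_i^2\le2s^2\varepsilon^2gn\le2$. Moreover,
$$E[e^{\max\{b_i-1,0\}}]\le1+\sum_{b\ge2}e^{b-1}x_i^b/b!\le1+6x_i^2.$$
The incomplete cycle contributes a factor of at most $e^2$. Hence $E[e^\nu]\le e^{14}$.

Each attempt succeeds with probability at least $1/(2Q)$. So a round lasts more than $s$ steps with probability at most $e^{-s/(16Q)}+e^{14-s/(4Q)}\le2n^{-4}$. With probability at least $1/2$, all of $F$ is linked within $2ns$ steps.

*Phase 2.* We may assume that $\mu>1/(4Q)$. We may also assume that $g\ge C'\ln n$ for a large $C'$, since otherwise $n=O(\mu^2\ln^3n)$ and the bound $Q^n$ suffices.

Let $F'$ be a spanning forest of $G'$, and let $F''$ be the other edges of $G'$. A graph with $n'$ vertices and $n'+f$ edges, $f\ge2$, has a cycle of length $O((n'+f)(\ln f)/f)$ [2]. Applying this to $G'$, after joining its components by bridges, gives
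$$|F''|=O((n/g)\ln n)=O((1+\mu^2)\ln^3n).$$

The phase lasts $s+1$ steps. It is abandoned unless every $\omega$ in it contains $F\cup F'$ and avoids $F''$. This event has probability at least
$$\big(p^{3n}\varepsilon^{|F''|}\big)^{s+1}=\exp\big(-O((1+\mu^2)\ln^5n)\big).$$

The first step is a linking step with $S=\varnothing$. After it, every bounded state contains $F$ and avoids $F''$, so we can use the idea of Huber's chain for trees on $F'$. Give the root of each tree a uniform color, and each edge of $F'$ a uniform increment modulo $Q$. In a bounded state $A$, let the color change by that increment across each edge of $F'\setminus A$. This colors the components of $A$ independently and uniformly.

An edge with increment 0 is monochromatic in every bounded state. So we may merge the components of $Y$ along these edges and update as in line 4. After $s$ such steps, all of $F'$ is linked with probability at least $1-ne^{-s/Q}\ge1/2$. Then every edge of $G$ is linked. Restarting Phase 1 after any failure gives the stated expectation. ∎

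The same construction shows that the upper end of the range in Theorem 4.1 is nearly sharp. The lower end is sharp up to a constant by Theorem 4.1 of [15].

**Theorem 5.2.** *Fix a sufficiently large $\Delta$. If $H$ is typical and $\varepsilon\le c/\sqrt{n\ln^3n}$ for a small enough $c$, then $\tau^*(H,p)=O(n\ln n)$.*

*Proof.* By (i), $H$ has no bridge and has diameter $O(\ln n)$. Both properties survive contraction. So every contraction with at least two vertices has a cycle, other than a loop, of length $O(\ln n)$. For small $c$ this length is at most $g$. Hence $F$ connects all the vertices, and Phase 1 alone suffices. ∎

## 6. SWENDSEN-WANG ON THE COMPLETE GRAPH

The proof of Theorem 4.3 in [15] follows the largest component of a single state. A bounding chain has to produce a large component common to all bounded states, and this is far more expensive.

**Theorem 6.1.** *For each $Q\ge2$ there are $c,C>0$ with the following property. Let $\Lambda=\min\{np,\,1/(p\ln n)\}$. If $\Lambda\ge C$, then*
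$$\tau^*(K_n,p)\ge\Lambda^{c/p}.$$
*For every $p$, we have $\tau^*(K_n,p)\le Cn+(2/p)^{C/p}$.*

**Remark.** For fixed $\delta>0$ and $n^{-1+\delta}\le p\le(\ln n)^{-1-\delta}$, the two bounds give $\ln\tau^*=\Theta(p^{-1}\ln(1/p))$. When $np$ is a large constant, $\tau^*=e^{\Theta(n)}$, although the mixing time is $O(\ln n)$.

*Proof.* For the lower bound, put $x=np\ge\Lambda$, and apply Proposition 4.3 with
$$\Delta=n-1,\qquad k=\Big\lfloor\frac{\ln\Lambda}{10p}\Big\rfloor,\qquad r=\Big\lceil\frac{k}{\sqrt\Lambda\,\ln x}\Big\rceil.$$
For large $\Lambda$ we have $\Lambda\ln x\le1/p\le k\le n/100$. So $\sqrt\Lambda\le r\le k$ and $n/k\le x$. Condition (H1) is immediate.

Next, $\ln(en/r)\le2\ln x$, so $r\ln(en/r)\le4k/\sqrt\Lambda$. The sum in (H2) is at least $(k/2)e^{-4pk}\ge(k/2)\Lambda^{-2/5}$, so (H2) holds. Finally, $p\Delta r\ge k\sqrt x/(2\ln x)$, which gives (H3).

For the upper bound, let $k_0=\lceil(C'/p)\ln(2/p)\rceil$ with $C'$ large. If $n\le k_0$, use the bound $Q^n$. Otherwise run linking steps with $S=\{1,\dots,k_0\}$ until the merge in line 3 occurs. This takes at most $Q^{k_0}$ expected steps. From then on, add the next vertex to $S$ after each merge. Restart if $\omega$ ever fails to connect the most recently merged set $\{1,\dots,j\}$.

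Each value of $j$ is in force for at most $Q$ expected steps. In each step, a union bound over cuts shows that $\omega$ fails to connect $\{1,\dots,j\}$ with probability at most $2je^{-pj/2}$. So an attempt fails with probability at most
$$\sum_{j\ge k_0}2Qje^{-pj/2}\le1/2.$$
A merge with $j=n$ makes $Z$ empty. The expected total time is therefore at most $2(Q^{k_0}+Qn)$. ∎

## 7. CONCLUSIONS

The two ranges that Huber found for general graphs, $p=O(1/\Delta)$ and $p$ very near 1, are close to all that edge-set bounding chains can guarantee. For fixed $Q$ and large $\Delta$, the first range can be widened by at most a constant factor. The second ends between $1-p\asymp1/n$ and $1-p\asymp\sqrt{\ln n}/n$. These are limits of the method only. For $Q=2$ the chain itself mixes rapidly on all our examples.

It remains open to remove the logarithmic gap in Theorem 5.1. Our proofs also rely on expansion, and we do not know whether a similar lower bound holds on the square lattice at low temperature. Finally, the results do not apply to chains that keep lists of colors between steps, or to chains that bound several steps at once.

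## REFERENCES

[1] I. Ben-Eliezer, M. Krivelevich, and B. Sudakov, The size Ramsey number of a directed path, J Combin Theory Ser B 102 (2012), 743–755.

[2] B. Bollobás and E. Szemerédi, Girth of sparse graphs, J Graph Theory 39 (2002), 194–200.

[3] C. Borgs, J. T. Chayes, and P. Tetali, Tight bounds for mixing of the Swendsen-Wang algorithm at the Potts transition point, Probab Theory Related Fields 152 (2012), 509–557.

[4] A. Coja-Oghlan, A. Galanis, L. A. Goldberg, J. B. Ravelomanana, D. Štefankovič, and E. Vigoda, Metastability of the Potts ferromagnet on random regular graphs, Comm Math Phys 401 (2023), 185–225.

[5] T. Ding, H. Liu, Y. Yin, and C. Zhou, Tight bounds for sampling q-colorings via coupling from the past, preprint, 2025.

[6] H. Finner, A generalization of Hölder's inequality and some probability inequalities, Ann Probab 20 (1992), 1893–1901.

[7] J. Friedman, A proof of Alon's second eigenvalue conjecture and related problems, Mem Amer Math Soc 195 (2008).

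[8] J. Friedman, J. Kahn, and E. Szemerédi, On the second eigenvalue in random regular graphs, Proc 21st Symp Theory of Computing, 1989, pp. 587–598.

[9] A. Galanis, D. Štefankovič, and E. Vigoda, Swendsen-Wang algorithm on the mean-field Potts model, Random Struct Alg 54 (2019), 82–147.

[10] V. Gore and M. Jerrum, The Swendsen-Wang process does not always mix rapidly, J Stat Phys 97 (1999), 67–86.

[11] G. Grimmett, The random-cluster model, Springer, Berlin, 2006.

[12] H. Guo and M. Jerrum, Random cluster dynamics for the Ising model is rapidly mixing, Ann Appl Probab 28 (2018), 1292–1313.

[13] O. Häggström and K. Nelander, On exact simulation of Markov random fields using coupling from the past, Scand J Stat 26 (1999), 395–411.

[14] M. Huber, Exact sampling and approximate counting techniques, Proc 30th Symp Theory of Computing, 1998, pp. 31–40.

[15] M. Huber, A bounding chain for Swendsen-Wang, Random Struct Alg 22 (2003), 43–59.

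[16] V. S. Anil Kumar and H. Ramesh, Coupling vs. conductance for the Jerrum-Sinclair chain, Random Struct Alg 18 (2001), 1–17.

[17] Y. Long, A. Nachmias, W. Ning, and Y. Peres, A power law of order 1/4 for critical mean field Swendsen-Wang dynamics, Mem Amer Math Soc 232 (2014).

[18] L. Péron and L. Budzynski, Perfect sampling of Ising spin glasses with bounding chains, arXiv:2610.37300, 2026.

[19] J. G. Propp and D. B. Wilson, Exact sampling with coupled Markov chains and applications to statistical mechanics, Random Struct Alg 9 (1996), 223–252.

[20] R. H. Swendsen and J.-S. Wang, Nonuniversal critical dynamics in Monte Carlo simulations, Phys Rev Lett 58 (1987), 86–88.

[21] D. B. Wilson, Generating random spanning trees more quickly than the cover time, Proc 28th Symp Theory of Computing, 1996, pp. 296–303.
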